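\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Secret}{\mathcal{S}}
\newcommand{\DEL}{\ensuremath{\mathsf{DEL}}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\change}{\mathsf{change}}
\renewcommand{\phi}{\varphi}

\title{Translating S5 Belief Structures to Knowledge Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic model checking for Dynamic Epistemic Logic uses two kinds of structures.
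Knowledge structures give each agent a set of observable variables, and belief structures give each agent a relation encoded as a Binary Decision Diagram (BDD).
Observables are easily turned into BDDs.
We ask what the converse costs when the BDDs encode equivalence relations.

We show that every such belief structure, with the usual interleaved variable order, can be translated in polynomial time to a bisimilar knowledge structure with additional variables.
The translation makes many copies of each state, and we prove that this cannot be avoided.
There are polynomial-size belief structures over $n$ variables for which every bisimilar knowledge structure, in any variable order, needs $2^{n/5}$ BDD nodes or $2^{n/5}$ copies of some state.
For a single agent we prove the same with the bound $2^{n^\varepsilon}$, for a constant $\varepsilon>0$.
We also show that preserving the distributed knowledge of $g$ agents whose BDDs have width $w$ costs $w^g$ nodes in the worst case, up to a factor polynomial in the numbers of agents and variables, when the state law is trivial.
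\end{abstract}

\section{Introduction}

Kripke models for Dynamic Epistemic Logic (\DEL)~\cite{DELbook} are often too large to be written down.
Symbolic model checking~\cite{BEGS,Gattinger} therefore identifies worlds with valuations and describes the set of worlds by a \emph{state law}, stored as a Binary Decision Diagram (BDD)~\cite{Bryant}.
There are two ways to say what the agents know.
\begin{itemize}
\item In a \emph{knowledge structure} each agent observes some of the variables.
  She confuses two states when they agree on these variables.
\item In a \emph{belief structure} each agent has a BDD over two copies of the vocabulary.
  It accepts the pairs of states in her accessibility relation.
\end{itemize}

Behnke, Gattinger, Ghosh and Wang~\cite{BGGW} compare these encodings with a third one, the mental programs of~\cite{CS}.
They prove that model checking is PSPACE-complete on both kinds of structures, translate between BDDs and mental programs, and note that observables can be replaced by BDDs at linear cost.
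They give no translation \emph{to} observables.
For arbitrary relations there is none, because observables only yield equivalence relations.
We ask whether this is the only obstacle.
\emph{If the relations of a small belief structure are equivalence relations, is there a small knowledge structure satisfying the same formulas?}

\begin{example}\label{ex:secret}
Some of $k$ agents have been told a secret $y_1,\dots,y_{4k}$.
The variable $p_i$ says that agent $i$ was told.
Each agent knows whether she was told, and if so she knows the secret.
This is described by the belief structure $\Secret_k$ with $5k$ variables, state law $\top$ and relations
\[
  \Omega_i := (p_i \leftrightarrow p_i') \land \Big(p_i \to \bigwedge_{j=1}^{4k} (y_j \leftrightarrow y_j')\Big).
\]
With the $p_i$ ordered first, each $\Omega_i$ has a BDD of width three.
It encodes an equivalence relation, but not one given by observables: whether agent $i$ sees $y_j$ depends on the state.
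\end{example}

The known way to obtain a knowledge structure is to label the equivalence classes of each agent with fresh variables and to let her observe the label~\cite{BEGS}.
The state law then has to compute the labels of all agents at once.
We will see that for $\Secret_k$ this needs $2^k$ nodes, whichever labels and variable order are chosen.

Nevertheless the answer to our question is yes.
The translation rests on two ideas.
First, an agent need not observe a label of her class.
She can observe an \emph{arbitrary member} of it.
Second, in any one state all agents but one can be shown the true state, as long as no agent can rule out being the exception.
The state law then checks only one relation at a time.

The resulting structure is bisimilar to the given one, but it contains many copies of each state, and it can change what groups of agents know distributedly.
Our lower bounds show that no polynomial translation can avoid either effect.
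Table~\ref{tab:overview} gives an overview.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Required in addition to bisimilarity & Worst-case size of the new state law & Theorem \\
\midrule
nothing & $O(k^2 n w)$ & \ref{thm:main} \\
distributed knowledge of a group of $g$ agents & $O(k^2 n w^g)$, and at least $w^g/4$ & \ref{thm:groups}, \ref{thm:distributed} \\
fewer than $2^{n/5}$ copies of each state & at least $2^{n/5}$, with $w=3$ and $k=n/5$ & \ref{thm:many} \\
fewer than $2^{n^\varepsilon}$ copies of each state & at least $2^{n^\varepsilon}$, with $w\le n$ and $k=1$ & \ref{thm:one} \\
\bottomrule
\end{tabular}
\caption{Translating S5 belief structures with $n$ variables, $k$ agents, state law $\top$ and relations of width at most $w$. The lower bounds allow any fresh variables and any variable order. In the bound $w^g/4$, the width $w$ is a power of two.}\label{tab:overview}
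\end{table}

Labelling the classes of an equivalence relation means computing a \emph{complete invariant}.
Whether this is harder than deciding the relation has been studied for polynomial time by Blass and Gurevich~\cite{BG} and by Fortnow and Grochow~\cite{FG}, who give separations relative to oracles.
For BDDs, Lin and Newton~\cite{LN} compute a canonical member of each class.
Our result for one agent gives an unconditional separation for BDDs, against all complete invariants (Corollary~\ref{cor:invariant}).
The closest epistemic work is by Berwanger and Doyen~\cite{BD}.
They compare indistinguishability relations given by two-tape automata with observations produced by Mealy machines, and exhibit an exponential gap.
Their observations are functions of the history and must be produced as it unfolds.
A state law is subject to neither restriction.

We end this section with the basic definitions.
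Section~\ref{sec:presentations} says when a knowledge structure is a correct translation.
Section~\ref{sec:translation} gives the translation and treats distributed knowledge, Section~\ref{sec:copies} shows that copies are necessary, and Section~\ref{sec:conclusion} lists open questions.

\begin{definition}
We identify an assignment to a finite vocabulary with the set of variables it makes true.
The agents are $1,\dots,k$, and a \emph{group} is a non-empty set of agents.

A \emph{belief structure} $\F=(V,\theta,\Omega)$ has a vocabulary $V$, a satisfiable state law $\theta$ over $V$ and observation laws $\Omega_i$ over $V\cup V'$.
Its \emph{states} are the $s\subseteq V$ with $s\vDash\theta$.
For states $s,t$ we write $s\sim_i t$ if $s\cup t'\vDash\Omega_i$.
We call $\F$ an \emph{S5 belief structure} if each $\sim_i$ is an equivalence relation on the states.

A \emph{knowledge structure} $\G=(U,\eta,O)$ has a vocabulary $U$, a state law $\eta$ over $U$ and sets $O_i\subseteq U$.
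The \emph{observation} of agent $i$ at a state $u$ is $u\cap O_i$, and we write $u\approx_i v$ if $u\cap O_i=v\cap O_i$.

For a group $B$ let ${\sim_B}:=\bigcap_{i\in B}{\sim_i}$ and ${\approx_B}:=\bigcap_{i\in B}{\approx_i}$.
\end{definition}

As usual, $K_i\phi$ holds at a state if $\phi$ holds at all states related to it for agent $i$.
Distributed knowledge $D_B\phi$ uses the relation of the group $B$ in the same way.

All laws are stored as reduced ordered BDDs, and their \emph{size} is the number of nodes.
As in~\cite{BGGW}, the vocabulary $V=\{p_1,\dots,p_n\}$ of a belief structure is ordered and its observation laws use the interleaved order $p_1<p_1'<\dots<p_n<p_n'$.
The knowledge structures may use any order.

\begin{definition}
A \emph{cut} splits a variable order into an initial part $L$ and the rest $R$.
For an assignment $u$ let $u_L:=u\cap L$ and $u_R:=u\cap R$.
Given a Boolean function $f$, the \emph{residue} of $u$ at the cut is the function over $R$ obtained from $f$ by fixing $L$ as in $u$.
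The \emph{width} of $f$ is the largest number of distinct satisfiable residues at a cut.
\end{definition}

We use three standard facts~\cite{Wegener}.
A function of $N$ variables with width $w$ has size between $w$ and $Nw+2$.
The width of a conjunction is at most the product of the widths of its conjuncts.
Finally, if $u$ and $v$ satisfy $f$ and have the same residue at a cut, then the \emph{splice} $u_L\cup v_R$ also satisfies $f$.

\section{Presentations by Knowledge Structures}\label{sec:presentations}

A translation may add variables, but it should not change the truth of formulas over the old ones.

\begin{definition}\label{def:presents}
Let $\F=(V,\theta,\Omega)$ be an S5 belief structure and let $\G=(U,\eta,O)$ be a knowledge structure with $V\subseteq U$.
Suppose that $u\mapsto u\cap V$ maps the states of $\G$ onto the states of $\F$.
We call $u$ a \emph{copy} of $u\cap V$.
We say that $\G$ \emph{preserves} a group $B$ if for every state $u$ of $\G$
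\[
  \{\,v\cap V \mid v \text{ is a state of } \G \text{ and } u\approx_B v\,\} \;=\; \{\,t \mid u\cap V\sim_B t\,\}.
\]
We say that $\G$ \emph{presents} $\F$ if it preserves every group $\{i\}$.
The \emph{multiplicity} of $\G$ is the largest number of copies of a state of $\F$.
\end{definition}

Distinct states of $\F$ have distinct valuations, so a bisimulation with respect to $V$ can link $u$ only to $u\cap V$.
Hence $\G$ presents $\F$ exactly if there is such a bisimulation covering all states on both sides.
Multiplicity one means that the two Kripke models are isomorphic over $V$.
Preserving larger groups is a further requirement, which corresponds to collective bisimulation~\cite{Roelofsen}.
The next lemma records that the definition asks for no more than it must.

\begin{lemma}\label{lem:truth}
Suppose that $u\mapsto u\cap V$ maps the states of $\G$ onto those of $\F$.
Then $\G$ presents $\F$ iff every state $u$ of $\G$ satisfies the same epistemic formulas over $V$ as $u\cap V$ does in $\F$.
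The same holds with an operator $D_B$ added to the language, if we also require that $\G$ preserves $B$.
\end{lemma}
\begin{proof}
From left to right use induction on formulas.
The equation in Definition~\ref{def:presents} is the step for $D_B$, and $K_i$ is $D_{\{i\}}$.
From right to left, let $\chi_t$ be the conjunction of literals describing $t\subseteq V$.
The formula $\lnot D_B\lnot\chi_t$ holds at $u$ iff $t$ belongs to the left side of the equation, and it holds at $u\cap V$ iff $t$ belongs to the right side.
\end{proof}

Common knowledge, public announcements and action models all respect bisimilarity~\cite{DELbook}.
A presentation therefore also preserves all formulas over $V$ built with these operators and the $K_i$.

Our lower bounds on multiplicity use the following two properties.

\begin{lemma}\label{lem:observations}
Let $\G$ present $\F$ with multiplicity $c$, and let $i$ be an agent.
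\begin{enumerate}
\item[(a)] At copies of states from different $\sim_i$-classes, agent $i$ makes different observations.
\item[(b)] At the copies of the states in one $\sim_i$-class, she makes at most $c$ different observations.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the inclusion from left to right in Definition~\ref{def:presents}.
For (b), fix a state $t$ of the class.
By the other inclusion, each of these observations is also made at a copy of $t$.
\end{proof}

\section{A Polynomial Translation}\label{sec:translation}

\subsection{Translating BDDs to Observables}

We define the translation for a family $\B$ of groups that are to be preserved.
The main case is the family of all singletons.

\begin{definition}\label{def:obs}
Let $\F=(V,\theta,\Omega)$ be an S5 belief structure and let $\B$ be a family of groups that covers all agents.
Take a fresh copy $V^i$ of $V$ for each agent $i$.
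Take $\lceil\log_2|\B|\rceil$ further \emph{selector} variables, choose distinct assignments to them for the groups $B\in\B$, and let $\sel_B$ describe the assignment chosen for $B$.
The knowledge structure $\obs_\B(\F)$ has observables $O_i:=V^i$ and state law $\eta:=\bigvee_{B\in\B}(\sel_B\land\eta_B)$, where
\[
  \eta_B := \theta(V)\;\land\;\bigwedge_{i\in B}\big(\theta(V^i)\land\Omega_i(V,V^i)\big)\;\land\;\bigwedge_{j\notin B}\,\bigwedge_{p\in V}(p\leftrightarrow p^j).
\]
\end{definition}

Thus a state of $\obs_\B(\F)$ is a tuple $(B,s,o_1,\dots,o_k)$, where $B\in\B$ and the other entries are states of $\F$, with $s\sim_i o_i$ for $i\in B$ and $o_j=s$ for $j\notin B$.
It is a copy of $s$.
Agent $i$ observes $o_i$ and nothing else.
In particular nobody observes $B$.

\begin{example}
Translate $\Secret_k$ using the family of singletons.
An agent who was not told the secret is usually shown the true secret anyway.
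She still does not know it, because she may be the selected agent, and then the secret shown to her is arbitrary.
An agent who was told is shown the true secret whether or not she is selected.
\end{example}

\begin{theorem}\label{thm:groups}
Let $\F$ be an S5 belief structure with $n$ variables and $k$ agents, whose state law has width $w_0$ and whose observation laws have width at most $w$.
Let $\B$ be a family of groups of size at most $g$ that covers all agents.
Then $\obs_\B(\F)$ presents $\F$ and preserves every group contained in a member of $\B$.
Its state law has a BDD of size $O(|\B|\,k\,n\,w_0^{g+1}w^g)$.
\end{theorem}
\begin{proof}
Every state $s$ of $\F$ has the copy $(B,s,s,\dots,s)$ for any $B\in\B$.
By reflexivity, every state $u=(B,s,o_1,\dots,o_k)$ satisfies $s\sim_i o_i$ for \emph{all} agents $i$.

Fix such a state $u$ and a group $B_0\subseteq B_1\in\B$.
If $v$ is a copy of $t$ and $u\approx_{B_0}v$, then $s\sim_i o_i$ and $t\sim_i o_i$ for each $i\in B_0$.
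Hence $s\sim_{B_0}t$.
Conversely, suppose that $s\sim_{B_0}t$.
Put $\tilde o_i:=o_i$ for $i\in B_0$ and $\tilde o_j:=t$ for all other agents.
Then $t\sim_i\tilde o_i$ for every agent $i$, and $\tilde o_j=t$ for $j\notin B_1$.
So $v:=(B_1,t,\tilde o_1,\dots,\tilde o_k)$ is a copy of $t$ with $u\approx_{B_0}v$.
This shows that $B_0$ is preserved, and in particular so are all singletons.

For the size, order the selectors first, followed by
\[
  p_1<p_1^1<\dots<p_1^k<p_2<p_2^1<\dots<p_n^k .
\]
In this order $\theta(V)$ and each $\theta(V^i)$ have width $w_0$, and each $\Omega_i(V,V^i)$ has width at most $w$.
The conjunction of all biconditionals in $\eta_B$ has width at most two, because only the value of the last variable of $V$ has to be remembered.
Hence $\eta_B$ has width at most $2w_0^{g+1}w^g$, over $(k+1)n$ variables.
A diagram for $\eta$ consists of a decision tree on the selectors, with fewer than $2|\B|$ inner nodes, followed by the diagrams of the $\eta_B$.
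\end{proof}

This answers the question from the introduction.

\begin{theorem}\label{thm:main}
Given an S5 belief structure, a knowledge structure presenting it can be computed in polynomial time.
In the notation of Theorem~\ref{thm:groups}, it has $kn+\lceil\log_2k\rceil$ fresh variables and a state law of size $O(k^2\,n\,w_0^2\,w)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:groups} to the family of singletons.
Each $\eta_{\{i\}}$ is a conjunction of four BDDs, so it can be computed in polynomial time~\cite{Bryant}.
\end{proof}

\subsection{Translating Mental Programs to Observables}

The construction also applies to the third encoding in~\cite{BGGW}.
Mental programs are built from assignments $p\leftarrow\top$ and $p\leftarrow\bot$ and Boolean tests, using union, composition and intersection of relations.
A \emph{succinct model}~\cite{CS} has a Boolean \emph{formula} as its state law and one program per agent, whose relation is restricted to the states.
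The program $\change(X)$ gives arbitrary values to the variables in $X$.
Programs of this single form suffice for S5.

\begin{corollary}
Given a succinct model over $V$ whose relations are equivalence relations, one can compute in polynomial time a succinct model, bisimilar to it with respect to $V$, in which every program has the form $\change(X)$.
\end{corollary}
\begin{proof}
For a program $\pi$ define a formula $\beta_\pi(V,V')$ as in the translation of~\cite{BGGW}, but without quantifiers.
Assignments and tests are described directly, union becomes disjunction and intersection becomes conjunction.
A composition $\pi_1;\pi_2$ becomes $\beta_{\pi_1}(V,V'')\land\beta_{\pi_2}(V'',V')$, with a new copy $V''$ for each occurrence of composition.
The formula has length $O(|V|\,|\pi|)$.
By induction, $\pi$ relates $s$ to $t$ iff some assignment to the new copies extends $s\cup t'$ to a model of $\beta_\pi$.

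Use $\beta_{\pi_i}$ in place of $\Omega_i$ in Definition~\ref{def:obs}, with the family of singletons, and let nobody observe the new copies.
Each tuple $(B,s,o_1,\dots,o_k)$ is then represented by at least one state, and its representatives give the same observations.
So the first part of the proof of Theorem~\ref{thm:groups} applies.
If $U$ is the new vocabulary, then $\change(U\setminus V^i)$ defines $\approx_i$ on the states.
\end{proof}

\subsection{The Cost of Distributed Knowledge}

To preserve one group of $g$ agents we add it to the family of singletons.
For the state law $\top$, Theorem~\ref{thm:groups} then gives size $O(k^2nw^g)$.
We now show that the exponent $g$ is optimal, however many copies are allowed.
The proof adapts the classical lower bound for BDDs of linear codes; see~\cite{Wegener}.

\begin{theorem}\label{thm:distributed}
Let $g\ge2$ and $w=2^\ell$ with $\ell\ge1$.
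There is an S5 belief structure with $g$ agents, $20g\ell$ variables, state law $\top$ and observation laws of width at most $w$, such that every presentation preserving the group of all agents has a state law of width at least $w^g/4$, in every variable order.
\end{theorem}
\begin{proof}
Let $d:=g\ell$ and $n:=20d$.
Choose a $d\times n$ matrix $M$ over $\mathbb F_2$ such that $\alpha M$ has more than $n/3$ ones for every non-zero $\alpha\in\mathbb F_2^d$.
By Hoeffding's inequality a random matrix fails with probability at most $2^de^{-n/18}<1$.

Any $n/2$ columns of $M$ have rank at least $d-1$.
Otherwise there are independent $\alpha,\beta$ such that $\alpha M$, $\beta M$ and $(\alpha+\beta)M$ vanish on these columns.
In each remaining column at most two of the three vectors have a one.
So they have at most $n$ ones in total, contrary to the choice of $M$.

View states as vectors in $\mathbb F_2^n$ and split the rows of $M$ into matrices $M_1,\dots,M_g$ with $\ell$ rows each.
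Let $s\sim_i t$ iff $M_i(s+t)=0$.
A residue of this condition is determined by a partial sum in $\mathbb F_2^\ell$, so its width is at most $w$.

Now let $\G$ be a presentation preserving the group $A$ of all agents.
Let $X$ be the $\approx_A$-class of a copy of the zero vector.
The restrictions to $V$ of the states in $X$ form the kernel of $M$.
Cut the order of $\G$ so that each side has $n/2$ variables of $V$, and let $M_L$ and $M_R$ consist of the corresponding columns.
The intersection $H$ of their images has dimension at least $d-2$.
For each $h\in H$ choose $s$ with $M_Ls_L=M_Rs_R=h$.
Then $Ms=0$, so $s$ has a copy $u^h\in X$.

If $u^h$ and $u^{h'}$ have the same residue, their splice is a state.
It lies in $X$, because both agree on all observable variables.
But $M$ maps its restriction to $h+h'$, so $h=h'$.
Hence there are at least $2^{d-2}=w^g/4$ satisfiable residues.
\end{proof}

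For $\ell=1$ we get belief structures of size $O(k^2)$ for which preserving all distributed knowledge takes at least $2^{k-2}$ nodes.

\section{Copies of States Are Necessary}\label{sec:copies}

The translation of Theorem~\ref{thm:main} has multiplicity up to $k2^n$.
It is natural to try to remove the copies, or at least most of them.
We show that this can make the state law exponentially large.

\subsection{Many Agents}

By Theorem~\ref{thm:main} the structure $\Secret_k$ from Example~\ref{ex:secret} has a presentation of size $O(k^3)$ and multiplicity $2^{O(k)}$.
Every small presentation of it has exponential multiplicity.

\begin{theorem}\label{thm:many}
Every presentation of $\Secret_k$ with multiplicity less than $2^k$ has a state law of width at least $2^k$, in every variable order.
\end{theorem}
\begin{proof}
Suppose that both the multiplicity $c$ and the width are less than $2^k$.
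Cut the order so that each side contains $2k$ of the variables $y_j$.
For each $P\subseteq\{p_1,\dots,p_k\}$ and each secret $y$, choose a copy of the state $P\cup y$.
For fixed $P$, more than $2^{3k}$ of these $2^{4k}$ copies have a common residue $q_P$.
Let $X_P$ be the set of these copies.
Each half of the secret has $2^{2k}$ possible values.
Hence more than $2^k>c$ different left halves occur in $X_P$, and likewise for right halves.

There are fewer than $2^k$ residues, so $q_P=q_Q$ for some $P\neq Q$.
We may assume that $p_i\in P\setminus Q$.
Suppose that $p_i$ lies to the left of the cut; the other case is symmetric.
Choose $u^0,\dots,u^c\in X_P$ whose secrets have pairwise different right halves.
The splices $u^0_L\cup u^j_R$ are states in which $p_i$ is true, and their secrets are pairwise different.
By Lemma~\ref{lem:observations}(a) they give agent $i$ pairwise different observations.
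Their left parts are equal, so the sets $u^j_R\cap O_i$ are pairwise different.

Now take any $v\in X_Q$.
The splices $v_L\cup u^j_R$ are states too, and they give agent $i$ a total of $c+1$ different observations.
But $p_i$ is false in all of them, and the states of $\Secret_k$ where $p_i$ is false form a single $\sim_i$-class.
This contradicts Lemma~\ref{lem:observations}(b).
\end{proof}

\subsection{One Agent}

In Theorem~\ref{thm:many} each relation on its own is easy to label.
We now show that a single relation can already be hard.
Call a formula in disjunctive normal form (DNF) \emph{disjoint} if any two of its terms contain opposite literals.

\begin{definition}\label{def:hidden}
Let $\phi=\tau_1\lor\dots\lor\tau_m$ be a disjoint DNF over a set $Z$ of $N$ variables.
Take disjoint blocks $Y_1,\dots,Y_m$ of $3N^3$ new variables each.
The belief structure $\F_\phi$ has vocabulary $Y_1\cup\dots\cup Y_m\cup Z$, in this order, state law $\top$ and one agent.
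Its relation is given by
\[
  s\sim t \quad\text{iff}\quad s\cap Z=t\cap Z, \text{ and } s\cap Y_j=t\cap Y_j \text{ for all $j$ with } s\nvDash\tau_j .
\]
\end{definition}

The agent sees everything, except that the block $Y_j$ is hidden when $\tau_j$ is true.
This is an equivalence relation, and its width is at most $2(m+1)$.
Indeed, while comparing the blocks of $s$ and $t$, the BDD remembers in which block they differ, if any.
It rejects if they differ in two blocks, since no two terms can both hold.
It then compares the $Z$-parts and checks the one term it needs, if any.
The factor two accounts for the value of $p$ while $p'$ is unread.

So a pair of states tells the BDD which term to check.
A presentation gets no such hint.
If it has few copies, it must verify that \emph{all} terms are false before it shows the agent all blocks.

To make this precise we use \emph{nondeterministic BDDs}.
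Such a diagram has a variable order $z_1,\dots,z_N$ and layers of nodes $Q_0,\dots,Q_N$, where $Q_0$ and $Q_N$ have one node each.
Edges lead from $Q_{l-1}$ to $Q_l$ and are labelled with a value for $z_l$.
An assignment is accepted if it labels some path from $Q_0$ to $Q_N$.
The width is $\max_l|Q_l|$.

\begin{lemma}\label{lem:extract}
Let $\phi$ be a disjoint DNF over $N$ variables.
If $\F_\phi$ has a presentation with multiplicity $c\le2^N$ whose state law has width $W\le2^N$ in some order, then $\lnot\phi$ has a nondeterministic BDD of width at most $W$.
\end{lemma}
\noindent\emph{Proof sketch.}
Split the order into $N$ segments with one variable of $Z$ in each.
Every block has many of its variables in one segment.
Keep only the transitions across a segment along which each such block can produce more than $c$ observations.
If a term is true, its block cannot do this.
If all terms are false, a counting argument finds a path along which every block can.
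The full proof is in the appendix.

\medskip
It remains to find disjoint DNFs that are hard to negate.
Quasi-polynomial lower bounds are due to G\"o\"os, Kiefer and Yuan~\cite{GKY} for a fixed order and to Vinall-Smeeth~\cite{VS} for all orders.
The recent preprint~\cite{Negation} proves exponential lower bounds for negating unambiguous read-once branching programs, and it also treats ordered diagrams.
We therefore use the next lemma as a tool and claim no priority for it.
We prove the form that we need in order to keep the article self-contained.

\begin{lemma}\label{lem:negation}
For infinitely many $N$ there is a disjoint DNF $\phi$ with $N$ variables and $N^2$ terms such that every nondeterministic BDD for $\lnot\phi$, in any order, has width greater than $2^{N^{1/20}}$.
\end{lemma}
\noindent\emph{Proof sketch.}
Take random terms with about $\sqrt N\ln N$ literals.
Along an accepting path every term must be ruled out within some interval of the order.
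Within a short interval, a few variables typically account for all terms ruled out.
Comparing several paths through a long interval then shows that a narrow diagram rules out too few terms there.
The full proof is in the appendix.

\begin{theorem}\label{thm:one}
Let $\varepsilon:=1/101$.
For infinitely many $n$ there is an S5 belief structure with one agent, $n$ variables, state law $\top$ and an observation law of width at most $n$, such that every presentation with multiplicity less than $2^{n^\varepsilon}$ has a state law of width at least $2^{n^\varepsilon}$, in every variable order.
\end{theorem}
\begin{proof}
Take $\F_\phi$ for $\phi$ from Lemma~\ref{lem:negation}.
It has $n=N+3N^5$ variables, and its observation law has width at most $2(N^2+1)\le n$.
For large $N$ we have $n^\varepsilon\le N^{1/20}$.
If multiplicity and width were both below $2^{n^\varepsilon}$, Lemma~\ref{lem:extract} would give a diagram that Lemma~\ref{lem:negation} excludes.
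\end{proof}

The case of multiplicity one can be stated without epistemic logic.

\begin{corollary}\label{cor:invariant}
For infinitely many $n$ there is an equivalence relation $\sim$ on $\{0,1\}^n$ with a BDD of size $O(n^2)$ and the following property.
If $f\colon\{0,1\}^n\to\{0,1\}^r$, for any $r$, satisfies $f(s)=f(t)$ iff $s\sim t$, then every BDD for the graph of $f$ has size at least $2^{n^\varepsilon}$, in every variable order.
\end{corollary}
\begin{proof}
Take the relation from Theorem~\ref{thm:one}.
With the graph of $f$ as state law and the $r$ output variables as observables, we get a presentation of multiplicity one.
\end{proof}

Definition~\ref{def:presents} compares whole structures.
One might ask only for a bisimulation between two \emph{actual} states, which for one agent concerns just one class.
Theorems~\ref{thm:many} and~\ref{thm:one} also hold for this weaker requirement once we add an agent $0$ with the total relation.
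To see this, keep only the states of $\G$ that agree with the actual state on $O_0$.
This does not increase the width.
The remaining states are bisimilar to their restrictions and include a copy of every state of $\F$.
They therefore satisfy both parts of Lemma~\ref{lem:observations}, and the proofs use nothing else.

\section{Conclusions and Future Work}\label{sec:conclusion}

For S5 and up to bisimulation, observable variables are as succinct as relations encoded by interleaved BDDs, up to a polynomial.
This depends on keeping bisimilar copies of states.
Without them the translation can need exponential size, and size $2^{n^\varepsilon}$ already for one agent.
In particular, a procedure that contracts knowledge structures by merging states bisimilar over the original vocabulary cannot always keep their BDDs small, even if it may choose new observables and a new order.
Distributed knowledge has a separate cost, whose exponent is the size of the group.

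We have not optimised $\varepsilon$, and we do not know whether one agent can force size $2^{\Omega(n)}$.
We also do not know whether the factor $k^2$ in Theorem~\ref{thm:main} can be reduced to $k$.
Finally, we have translated structures but not the transformers that update them, and we have not run experiments.
Benchmarks would show when the simpler treatment of $K_i$ on knowledge structures makes up for the $kn$ additional variables.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $V$ be the vocabulary of $\F_\phi$ and let $(U,\eta,O)$ be the presentation, where $O$ is the set of observables of the one agent.
Number the variables $z_1,\dots,z_N$ of $Z$ as they appear in the order of $U$.
Split this order into consecutive segments $I_1,\dots,I_N$ with $z_l\in I_l$.
For each $j$ choose a segment $I_{l(j)}$ that contains at least $3N^2$ variables of $Y_j$, and put $Y_j^*:=Y_j\cap I_{l(j)}$.

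Let $Q_l$ be the set of satisfiable residues of $\eta$ at the cut after $I_l$.
Thus $Q_0=\{\eta\}$, $Q_N=\{\top\}$ and $|Q_l|\le W$.
For $q\in Q_{l-1}$, $q'\in Q_l$ and $b\in\{0,1\}$, let $P(q,b,q')$ be the set of assignments to $I_l$ that give $z_l$ the value $b$ and turn $q$ into $q'$.
We draw an edge from $q$ to $q'$ with label $b$ if $P(q,b,q')$ is non-empty and the following holds for every $j$ with $l(j)=l$:
\begin{quote}
$(*)$\quad $P(q,b,q')$ contains $c+1$ assignments that agree on $(V\cap I_l)\setminus Y_j$ and are pairwise different on $O\cap I_l$.
\end{quote}
We show that this diagram accepts exactly the assignments $x\subseteq Z$ that falsify $\phi$.

\smallskip
\noindent\textbf{Case} $x\vDash\tau_j$ for some $j$.
Suppose that $x$ labels a path.
For each segment other than $I_{l(j)}$, fix one assignment from the set $P$ of the corresponding edge.
For $I_{l(j)}$ use the $c+1$ assignments from $(*)$.
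This gives $c+1$ states with pairwise different observations.
Their restrictions to $V$ have $Z$-part $x$ and differ only inside $Y_j$, so they lie in one $\sim$-class.
This contradicts Lemma~\ref{lem:observations}(b).

\smallskip
\noindent\textbf{Case} $x\nvDash\phi$.
Let $Y:=Y_1\cup\dots\cup Y_m$.
For each $y\subseteq Y$ choose a copy of $x\cup y$.
Its residues form a sequence in $Q_0\times\dots\times Q_N$, and there are at most $W^N\le2^{N^2}$ such sequences.
So some sequence $q_0,\dots,q_N$ is shared by a set $\mathcal Y$ that contains at least a fraction $2^{-N^2}$ of all $y$.
With the labels given by $x$, the sets $P$ along this sequence are non-empty.
It remains to check $(*)$.

Fix $j$ and sort all $y$ into groups by their values outside $Y_j^*$.
Each group has at least $2^{3N^2}$ members.
By averaging, some group has at least $2^{2N^2}>c$ members in $\mathcal Y$.
Let $u^0,\dots,u^c$ be the chosen copies for $c+1$ of them.
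Let $v^a$ agree with $u^a$ on $I_{l(j)}$ and with $u^0$ elsewhere.
Each $v^a$ is a state, because $u^a$ and $u^0$ have the same residues at both ends of the segment.

The restrictions $v^a\cap V$ have $Z$-part $x$ and are pairwise different on $Y_j^*$.
Since no term is true at $x$, they lie in different $\sim$-classes.
By Lemma~\ref{lem:observations}(a) the $v^a$ are pairwise different on $O$.
They agree outside $I_{l(j)}$, so they are pairwise different on $O\cap I_{l(j)}$.
Their restrictions to $I_{l(j)}$ therefore witness $(*)$, and $x$ is accepted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:negation}]
Let $\nu$ be a large integer and put $N:=\nu^{10}$, $\lambda:=\ln N$ and $p:=\lambda/\nu^5$.
Asymptotic notation refers to $\nu\to\infty$.

\smallskip
\noindent\textbf{The formula.}
Choose $N^2$ terms independently.
Each term contains each variable independently with probability $p$, with a uniformly random sign.
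With probability tending to one, their disjunction $\phi$ has the following properties.
\begin{enumerate}
\item[(i)] It is disjoint.
\item[(ii)] It is true for at most a quarter of all assignments.
\item[(iii)] For every set $S$ of variables and every $j\in\{1,2,7\}$, the fraction of terms with at least $j$ variables in $S$ is at most $2(p|S|)^j+2/N$.
\end{enumerate}
Indeed, (i) fails with probability at most $N^4(1-p^2/2)^N\le N^4e^{-\lambda^2/2}=o(1)$.
For (ii), the expected fraction of satisfying assignments is at most $N^2(1-p/2)^N=o(1)$.
For (iii), the number $T$ of such terms is a sum of independent indicators with mean at most $\mu:=N^2(p|S|)^j$.
Hence $\mathbb E[2^T]\le e^\mu\le4^\mu$, and Markov's inequality gives $\Pr[T\ge2\mu+2N]\le4^{-N}$.
There are only $3\cdot2^N$ choices of $S$ and $j$.

Fix such a $\phi$, and suppose that $\lnot\phi$ has a nondeterministic BDD of width $W\le2^{\sqrt\nu}=2^{N^{1/20}}$.

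\smallskip
\noindent\textbf{Links.}
Split its order into $\nu^4$ \emph{long} intervals of equal length.
Split each of these into $\nu^2$ \emph{short} intervals of $\nu^4$ variables.
A long or short \emph{link} is a pair of nodes, one from each of the two layers that bound a long or short interval.
There are at most $\Lambda:=NW^2$ links, and $\log\Lambda=O(\sqrt\nu)$.
A path \emph{uses} a link if it visits both nodes.
A link \emph{kills} a term if no path between its two nodes satisfies all literals that the term has in the interval.
By concatenating paths we obtain two facts.
\begin{enumerate}
\item[(K1)] On any accepting path, every term is killed by one of the long links used.
  Otherwise the diagram would accept an assignment satisfying the term.
\item[(K2)] If a path uses a long link that kills a term, then one of the short links that the path uses in this interval kills the term.
\end{enumerate}
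Call a term \emph{regular} if it has at most six variables in each short interval.
By (iii), the fraction of irregular terms is at most $\nu^6\big(2(\lambda/\nu)^7+2/N\big)=o(1)$.

\smallskip
\noindent\textbf{Short links.}
For a short link $f$, let $\mathcal T_f$ consist of the regular terms killed by $f$, each restricted to the interval of $f$.
Run the following procedure on a uniformly random assignment $x$.
In each round, take the first member of $\mathcal T_f$ not yet falsified by the values revealed so far, and reveal its variables.
Stop if there is no such member, or if this member turns out to be true.
Given the past, a round finds a true member with probability at least $1/64$.
Let $h:=\lceil64\ln(4\Lambda)\rceil=O(\sqrt\nu)$.
The probability that $h$ rounds take place without finding a true member is at most $(63/64)^h\le1/(4\Lambda)$.

Call $x$ \emph{good} if it is accepted and this event occurs for no short link.
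By (ii) and a union bound, at least half of all assignments are good.
Fix an accepting path for each good $x$.
If this path uses $f$, then $x$ falsifies all of $\mathcal T_f$.
So the procedure stops after fewer than $h$ rounds, and at most $6h$ values of $x$ suffice to falsify all of $\mathcal T_f$.
With (K2) we get:
\begin{enumerate}
\item[(K3)] If the path of a good $x$ uses a long link $e$, then there is a set $S_{x,e}$ of at most $6h\nu^2$ variables such that every regular term killed by $e$ has a literal over $S_{x,e}$ that is false at $x$.
\end{enumerate}

\smallskip
\noindent\textbf{Long links.}
For a long link $e$, let $X_e$ be the set of good assignments whose path uses $e$.
Call $e$ \emph{popular} if $|X_e|\ge2^N/(4\Lambda)$.
The sets $X_e$ of the unpopular links together contain at most a quarter of all assignments.
Hence the path of some good assignment uses only popular long links.
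We show that the regular terms killed by one popular link form a fraction $o(\nu^{-4})$ of all terms, uniformly in the link.
The $\nu^4$ long links of that path then kill only a fraction $o(1)$ of all terms, contradicting (K1).

Let $e$ be popular.
Let $J$ be the set of variables that take the same value in more than three quarters of $X_e$.
Under the uniform distribution on $X_e$, each variable in $J$ has entropy less than $5/6$ bits.
Subadditivity of entropy gives $N-\log_2(4\Lambda)\le N-|J|/6$, so $|J|=O(\sqrt\nu)$.

Draw $r:=\lceil3\log_2(4N)\rceil$ independent uniform samples from $X_e$.
A variable outside $J$ is constant on the samples with probability at most $2(3/4)^r\le1/(2N)$.
So there are $x_1,\dots,x_r\in X_e$ on which every variable outside $J$ takes both values.
Let $S:=S_{x_1,e}\cup\dots\cup S_{x_r,e}$.
Then $|S|\le6hr\nu^2=O(\lambda\nu^{5/2})$.

Consider a regular term killed by $e$ that has fewer than two variables in $S$.
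By (K3) it has exactly one, and the corresponding literal is false at each of $x_1,\dots,x_r$.
This variable is thus constant on the samples and belongs to $J$.
So every regular term killed by $e$ has at least two variables in $S$ or at least one in $J$.
By (iii) the fraction of such terms is at most
\[
  2(p|S|)^2+2p|J|+\frac4N \;=\; O\big(\lambda^4\nu^{-5}+\lambda\nu^{-9/2}\big) \;=\; o(\nu^{-4}). \qedhere
\]
\end{proof}

\end{document}
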